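# TRADING WIDTH FOR TRAINING TIME: UPPER AND LOWER BOUNDS FOR LAZILY TRAINED CONDITIONAL DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis shows that a deep ReLU denoiser trained by gradient descent gives conditional total-variation error $\widetilde O(\varepsilon)$ at a fixed positive diffusion time. With $p=d_x+d_y+1$ and regularity order $k\le(p+1)/2$, it prescribes about $\varepsilon^{-(p+1)/k}$ steps and width $\varepsilon^{-6-13(p+1)/k}$. We study how far these resources can be lowered when the labels are rescaled to make training lazy. Suppose also that the condition has a bounded density and that the time grid has a random offset. At any fixed depth with at least two hidden layers, width $\widetilde O(\varepsilon^{-w})$ and $\widetilde O(\varepsilon^{-\tau_k(w)})$ steps then suffice, where

$$\tau_k(w)=\frac{p+1}{k}+\frac{3}{p-1}\Big(\frac pk-w\Big)_+,\qquad w\ge\max\Big\{2,\frac{p(p+2)}{(2p+1)k}\Big\}.$$

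For $k<(p+1)/2$ and $w>2$ we prove a matching lower bound on the error of the sampler itself. On fine time grids and with ample data, every smaller duration exponent fails on some admissible law. The two bounds give the exact exchange rate between width and training time on their common range. When $4k<p$, they also locate the smallest feasible width exponent within $3/(4k)$ of $p/(2k)$.

## 1 INTRODUCTION

A conditional diffusion model generates a sample by repeatedly calling a denoiser whose inputs are a noisy point, a condition and a time. Statistical guarantees usually take the denoiser to be an empirical risk minimizer (Fu et al., 2024; Tang et al., 2025). They leave open how wide a network gradient descent needs and how long it must run.

Anonymous (2026), cited below as [A], supplies both numbers for a deep ReLU network trained in all layers. Its proof keeps the network close to the infinite-width neural tangent kernel (NTK), at a width that grows like the thirteenth power of the training duration. For scalar data, a scalar condition and $k=1$, that width is $\varepsilon^{-58}$. The analysis comes with no lower bound, which leads us to ask:

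*Which combinations of width and training duration actually produce an accurate conditional sampler?*

**Our answer.** In the lazy regime, over the range and under the conditions stated in the abstract, the boundary is the curve $\tau=\tau_k(w)$. Width beyond the effective dimension $\varepsilon^{-p/k}$ saves no polynomial factor in training time. Below it, dividing the width by a factor $K$ multiplies the required duration by $K^{3/(p-1)}$. When $4k<p$, this exchange continues almost down to the square root of the effective dimension.

**Technical approach.** At these widths the tangent kernel does not reproduce its limit at the required resolution, so we analyze it directly. A neuron in the last hidden layer contributes its gate multiplied by any linear combination of the previous layer's features. That combination can act separately on $j^{p-1}$ patches of the gate's boundary, at a cost of $j^3$ in squared parameter norm. We construct such approximants and show that the other layers cannot improve on this exchange.

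**Contributions.**

1. **A sampling guarantee below the effective dimension.** Theorem 1 attains the curve with finitely many steps of all-layer gradient descent.
2. **A matching lower bound in total variation.** Theorem 2 concerns the generated law. A lower bound on score error alone would not imply it.
3. **Approximation with norm control at finite width.** Proposition 5.1 applies to each fixed Sobolev function and to every depth $L\ge3$.

**Table 1:** Exponents of $1/\varepsilon$ for $d_x=d_y=k=1$. Our rows use rescaled labels, an offset grid and a bounded density for $Y$. The last column refers to fine grids.

| Result | Samples | Width | Steps | Steps proved optimal at this width |
|---|---|---|---|---|
| [A] | 5 | 58 | 4 | not addressed |
| This work | 5 | 3 | 4 | ✓ |
| This work | 5 | 7/3 | 5 | ✓ |

## 2 PROBLEM SETUP: LAZY CONDITIONAL SCORE LEARNING

We use Algorithm 1 of [A] with equal hidden widths and two changes: a random offset of the time grid and a larger label scale.

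**Data and diffusion.** The data are $N$ independent copies of $(X_0,Y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$, with $d_x,d_y\ge1$. Put $p=d_x+d_y+1\ge3$, $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Let $X_t=\alpha_tX_0+\sigma_t\xi$, with $\xi$ an independent standard Gaussian, and let $p_t(\cdot\mid y)$ be its conditional law. The stopping time $t_0>0$ is fixed.

**Time grid and frozen examples.** Draw $\upsilon$ uniformly from $(0,1)$. For $1\le i\le M$, set
$$t_i=t_0+(i-\upsilon)(T-t_0)/M,\qquad \Delta_i=t_i-t_{i-1}.$$
Each clean pair receives one noise vector and one time, equal to $t_i$ with probability $\Delta_i\alpha_{t_i}^2/(\mathcal W\sigma_{t_i}^4)$, where $\mathcal W$ normalizes. The input is $U=(X_t,Y,t)$. The label for coordinate $q$ is $Z=\operatorname{clip}(X_{0,q},[-B,B])$, with regression function $f^\star_q=\mathbb E[Z\mid U]$.

The map $\psi_\rho(U)=(U/\rho,1)/|(U/\rho,1)|$ sends inputs injectively to the sphere $\mathbb S=\mathbb S^p$. We identify $U$ with its image and write $P$ for its law given the offset.

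**Network.** Fix $L\ge3$ and put $H=L-1$. For $u\in\mathbb S$, define
$$a_0=u,\qquad G_\ell=W_\ell a_{\ell-1}\in\mathbb R^m,\qquad a_\ell=\sqrt{2/m}\,(G_\ell)_+\quad(1\le\ell\le H),\qquad F_\theta=W_La_H .$$
Each output coordinate has its own network. All entries of the initial parameter $\theta_0$ are independent $N(0,1)$ variables. Put $F^c_\theta=F_\theta-F_{\theta_0}$.

**Lazy gradient descent.** All layers take $R$ full-batch gradient steps of size $\eta$ on the loss
$$\frac1{2N}\sum_{i=1}^N\big(F^c_\theta(U_i)-Z_i/S\big)^2 .$$
The output is $\widehat f_q=SF^c_{\theta_R}$, and the *duration* is $h=\eta R$. In [A], $S=B$. We take $S$ polynomially large, which is the lazy scaling of Chizat et al. (2019). If no training label exceeds $B$, this amounts to running [A] with clipping threshold $S$.

**Sampler.** Let $\widehat s=(\alpha_t\widehat f-x)/\sigma_t^2$. Starting from $\widehat X_M\sim N(0,I)$, iterate
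$$\widehat X_{i-1}=e^{\Delta_i}\widehat X_i+2(e^{\Delta_i}-1)\,\widehat s(\widehat X_i,y,t_i)+\sqrt{e^{2\Delta_i}-1}\,\xi_i$$
with fresh Gaussians $\xi_i$. If $\widehat p(\cdot\mid y)$ is the law of $\widehat X_0$, the error is
$$\mathsf{Err}=\mathbb E_Y\mathrm{TV}\big(p_{t_0}(\cdot\mid Y),\widehat p(\cdot\mid Y)\big).$$

**Standing calibration.** The step size $\eta$ is a sufficiently small constant. The scales $T$, $B$ and then $\rho$ are sufficiently large constant multiples of $\log(1/\varepsilon)$, and $S\ge(N/\varepsilon)^C$ for a sufficiently large $C$. Constants may depend on $p,L,t_0$, the fixed exponents and the constants in Section 3. Limits are taken as $\varepsilon\to0$.

The symbols $\lesssim$, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log m$, which is comparable to $\log(1/\varepsilon)$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-c})$ for every fixed $c$.

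## 3 ASSUMPTIONS

Write $\mu_y$ for the law of $X_0$ given $Y=y$. The first two assumptions are those of [A].

**Assumption 3.1 (Tails).** For some $c>0$, both $\mathbb Ee^{c|Y|}$ and $\sup_y\int e^{c|x|}\mu_y(dx)$ are finite.

**Assumption 3.2 (Relative regularity of integer order $k\ge1$).** The map $y\mapsto\mu_y$ is $C^k$ for the norm $\int(1+|x|)\,|\nu|(dx)$. For $1\le|\alpha|\le k$, we have $\partial_y^\alpha\mu_y=S_\alpha\mu_y$ with $|S_\alpha(x,y)|\le C(1+|x|+|y|)^C$.

**Assumption 3.3 (Bounded density).** $Y$ has a bounded Lebesgue density.

The main theorem of [A] does not need Assumption 3.3. The laws in our lower bound satisfy all three assumptions.

## 4 MAIN RESULTS

For real $k\ge1$, define
$$\tau_k(w)=\frac{p+1}k+\frac3{p-1}\Big(\frac pk-w\Big)_+,\qquad w_k=\max\Big\{2,\frac{p(p+2)}{(2p+1)k}\Big\}.$$

**Theorem 1 (Sufficient width and duration).** *Suppose Assumptions 3.1–3.3 hold. Put $\bar k=\min\{k,(p+1)/2\}$ and fix $w\ge w_{\bar k}$. There are deterministic choices*
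$$m=\widetilde\Theta(\varepsilon^{-w}),\qquad h=\widetilde\Theta\big(\varepsilon^{-\tau_{\bar k}(w)}\big)$$
*with the following property. Under the standing calibration, if $M\ge\varepsilon^{-2}$ and*
$$N\ge\varepsilon^{-2-p/\bar k}+Ch\log m,\tag{1}$$
*then $\mathsf{Err}=\widetilde O(\varepsilon)$ with probability $1-o(1)$.*

The first term in (1) is the sample size of [A]. It dominates whenever $k\ge2$, because $\tau_{\bar k}(w)\le(p+5/2)/\bar k$. In the saturated case $\bar k=(p+1)/2$, the width exponent falls from $32$ in [A] to $2$, with the same sample size and duration.

**Theorem 2 (Necessary width and duration).** *Fix an integer $1\le k<(p+1)/2$ and exponents $w,\tau>0$. Assume that $w>2$ or $4k<p$. Assume also that*
$$\tau<\tau_k(w)\qquad\text{or}\qquad w<p/(2k).$$
*Let $m=\varepsilon^{-w+o(1)}$ and $h=\varepsilon^{-\tau+o(1)}$ be deterministic. Use the standing calibration, any $N$ satisfying (1), and $M\ge\varepsilon^{-C}$ with $C$ sufficiently large.*

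*There are $\beta<1$ and $c>0$ such that, for each small $\varepsilon$, some data law has*
$$\mathsf{Err}\ge c\,\varepsilon^\beta\qquad\text{with probability }1-o(1).$$
*This law satisfies Assumptions 3.1–3.3 with constants independent of $\varepsilon$. It has $Y\sim N(0,I)$ and $X_0\in\{\pm\mathbf e_1\}$, and it does not depend on the random initialization.*

**Corollary 1 (Optimal exponents).** *Consider lazy training on fine grids as in Theorem 2, in the worst case over admissible laws.*

1. *If $k<(p+1)/2$, $w\ge w_k$ and $w>2$, the least duration exponent giving error $\widetilde O(\varepsilon)$ is $\tau_k(w)$.*
2. *If $k<p/2$, then at the duration exponent $(p+1)/k$ of [A], the least sufficient width exponent above $2$ is $p/k$.*
3. *If $4k<p$, the infimum of the width exponents that suffice at some polynomial duration lies in $\big[\frac p{2k},\frac p{2k}+\frac3{4k}\big)$.*

Theorem 2 uses the large label scale only to compare the network with its linearization. For $w>13\tau+6$, Corollary C.11 of [A] gives that comparison with $S=B$. So on fine grids, and for $k<(p+1)/2$, the duration exponent in [A] is also optimal at its own width and label scale.

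## 5 PROOF OVERVIEW: FROM THE FINITE TANGENT SPACE TO SAMPLING

Let $\phi(u)=\nabla_\theta F_{\theta_0}(u)$, $\phi_v=\langle\phi,v\rangle$ and $\Sigma_P=\mathbb E_P\phi\phi^\top$. Define
$$\mathcal A_P(f,\lambda)=\min_v\big\{\|f-\phi_v\|_P^2+\lambda|v|^2\big\},\qquad \mathsf{df}(\lambda)=\sup_P\operatorname{tr}\big[\Sigma_P(\Sigma_P+\lambda)^{-1}\big].$$
The supremum is over all probability laws on $\mathbb S$. Without a subscript, $\mathcal A$ and the $L^2$ norm refer to the uniform law. The duration needed to resolve frequency $J$ will be
$$\mathsf h(J,m)=J^{p+1}\max\{1,J^p/m\}^{3/(p-1)}.$$

### 5.1 What a narrow network can represent

**Proposition 5.1 (Approximation).** *Let $1\le k\le(p+1)/2$ be real. Put $\Lambda=(\log m)^{C}$ with $C$ sufficiently large, and let $J\ge4$ be a power of two. If*
$$m\ge\Lambda\max\big\{J^{2k},J^{p(p+2)/(2p+1)}\big\},$$
*then every $f\in H^k(\mathbb S)$ satisfies*
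$$\mathbb E\,\mathcal A\big(f,1/\mathsf h(J,m)\big)\lesssim J^{-2k}\|f\|_{H^k}^2 .$$

We represent $f$ approximately as an expectation over one neuron of the last hidden layer. Averaging over the available neurons leaves a large $L^2$ error, but that error oscillates little at scale $1/J$. Fresh neurons can therefore fit it in turn, and the procedure contracts. The oscillation bound rests on a zero count: along a great circle, a gate switches only polylogarithmically many times on the relevant grid.

### 5.2 How many directions training resolves

**Proposition 5.2 (Capacity).** *Always $\mathsf{df}(\lambda)\le Cm^2$. W.o.p., for all $h,J\ge1$,*
$$\mathsf{df}(1/h)\lesssim h^{p/(p+1)},\qquad\text{and}\qquad \mathsf{df}\big(1/\mathsf h(J,m)\big)\lesssim J^p\ \text{ if }m\ge J^{(p+2)/3}.$$

Thus the longer training of a narrower network does not increase the variance term.

### 5.3 From capacity to a sampling lower bound

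We perturb a law that does not depend on $y$ by an oscillation of frequency $J$ and amplitude $J^{-k}$. If the capacity is polynomially below $J^p$, rotation invariance of the initialization makes training miss this oscillation. The learned denoiser is then close to the denoiser of the *unperturbed* law. The usual sampling upper bound, applied to that law, shows that the sampler generates the wrong distribution.

## 6 CONCLUSION

We found the exact exchange between width and duration for lazy training over the range in Corollary 1. Several cases remain open. Theorem 1 does not cover $w<w_{\bar k}$ or singular laws of $Y$. Theorem 2 does not cover coarse time grids or networks that learn features.

## APPENDIX CONTENTS AND OVERVIEW

Appendix A discusses earlier work. Appendix B proves the main results from three propositions. Appendix C proves the capacity bound, Appendix D proves the approximation bound, and Appendix E shows that training misses the hard perturbation.

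## A RELATED WORK AND DETAILED COMPARISONS

**Finite-training guarantees.** Han et al. (2024) analyze two-layer score networks. Zhou et al. (2026) and [A] analyze deep ReLU networks through the infinite-width kernel, at widths that are large powers of the duration. Gaur et al. (2026) treat conditional diffusion under an assumed local Polyak–Łojasiewicz condition. These works give sufficient conditions. The width in [A] also keeps training lazy, a task that we assign to the label scale.

**Linearized networks.** Random-feature guarantees such as Bach (2017) use at least as many features as the effective dimension. Liu et al. (2025) obtain the optimal Sobolev rate $m^{-k/p}$ for shallow linearized networks. Proposition 5.1 improves on that rate for $k<p/2$ by using a second hidden layer.

Shen et al. (2020) exploit the $m^2$ parameters of a deep network with constructed weights. Montanari and Zhong (2022) and Bombari et al. (2022) obtain parameter-count thresholds for tangent kernels on high-dimensional random data. Our dimension is fixed, and we also determine the training time.

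**Sources of the arguments.** Sampling an integral representation goes back to Maurey and Barron (1993). Bubeck et al. (2020) fit successive residuals with fresh neurons. The union bound over activation patterns, the filter estimates and the rank-plus-remainder bound for capacity follow [A].

Our zero count is modeled on the logarithmic winding of integrated Brownian motion (McKean, 1963) and uses local nondeterminism in the sense of Berman (1973). Rotation invariance is a standard source of lower bounds for linearized networks (Ghorbani et al., 2021).

## B PROOFS OF THE MAIN RESULTS

### B.1 Imported results

We use three results of [A], specialized to fixed $t_0$.

**(I1) Sampling** (Proposition B.1, based on Benton et al., 2024). Under Assumption 3.1, every fixed square-integrable $\widehat f$ satisfies
$$\mathsf{Err}\le Ce^{-T}+\widetilde O(M^{-1/2})+C\Big(\sum_q\|\widehat f_q-f_q^\star\|_P^2+e^{-cB}\Big)^{1/2}.$$

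**(I2) Extension** (Lemma E.14). Under Assumptions 3.1 and 3.2, and for $\rho\ge T+1$, there is a function $\bar f_q$ on $\mathbb S$ that equals $f_q^\star$ on $\{|U|\le\rho,\ t_0\le t\le T\}$. It satisfies $|\bar f_q|\le CB$ and $\|\bar f_q\|_{H^k}\le CB\rho^C$.

**(I3) Localization** (Lemma C.5). Under Assumption 3.1, $\mathbb P(|U|>\rho)\le Ce^{-c(\rho-T)}$ for $\rho\ge C(1+T)$.

We also use standard facts about the space $\mathcal H_n$ of degree-$n$ spherical harmonics and the Gegenbauer polynomial $\mathsf P_n$ with $\mathsf P_n(1)=1$ (Dai and Xu, 2013; Belinsky et al., 2003).

- We have $\dim\mathcal H_n\asymp(1+n)^{p-1}$, and $\|\mathsf Y\|_\infty^2\le\dim\mathcal H_n\,\|\mathsf Y\|^2$ for $\mathsf Y\in\mathcal H_n$.
- A zonal kernel or measure acts on $\mathcal H_n$ by its integral against $\mathsf P_n$ (the Funk–Hecke formula).
- The following estimates hold:
$$1-\mathsf P_n(\cos\vartheta)\asymp\min\{1,n\vartheta\}^2\quad(0<\vartheta\le\pi/2),\qquad|\mathsf P_n(0)|\le C(1+n)^{-(p-1)/2}.\tag{2}$$

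### B.2 From neural training to a linear risk bound

Fix one output coordinate and put $\lambda=1/h$. Let $\bar v_r$ be the gradient descent iterates, started at zero, for least squares with features $\phi(U_i)$ and labels $Z_i$. Write $\bar v=\bar v_R$, and let $\Sigma_N$ be the empirical version of $\Sigma_P$. We work on the event of Lemma C.1, where $|\phi|\le C$ and hence $\eta\Sigma_N\preceq I$.

**Lemma B.1 (Linearization).** *If $m$ and $h$ are polynomial in $1/\varepsilon$, then $\|\widehat f_q-\phi_{\bar v}\|_P\le\varepsilon$ with probability $1-o(1)$.*

*Proof.* Since $I-\eta\Sigma_N$ is a contraction, $|\bar v_r|\le V/2$ with $V=ChB$. For $\theta=\theta_0+v/S$ and $|v|\le V$, the operator bounds in Lemma C.1 show that every preactivation, and the output, moves by at most $CV/S$.

Call an input *safe* if all its initial preactivations exceed $CV/S$ in absolute value. Given the previous layer, a preactivation is Gaussian with variance near one. So a fixed input is unsafe, on the event of Lemma C.1, with probability at most $CmV/S$. With probability $1-o(1)$, all training inputs are therefore safe and the unsafe set has $P$-mass at most $S^{-1/2}$.

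At a safe input the gates are constant in $v$, and the network is multilinear in its layers. Consequently
$$|SF_\theta^c-\phi_v|\le CV^2/S,\qquad|\nabla F_\theta-\phi|\le CV/S.$$
While $v_r=S(\theta_r-\theta_0)$ has norm at most $V$, it thus obeys the linear recursion up to an error $C\eta V^2/S$ per step. Induction gives $|v_r-\bar v_r|\le ChV^2/S\le V/2$. The two predictors differ by at most $ChV^2/S$ on safe inputs and by at most $CV$ elsewhere. The choice of $S$ completes the proof. □

**Lemma B.2 (Risk).** *Condition on the initialization and the offset. Let $N\ge Ch\log m$. There is a sample event $\mathcal E$ of probability at least $1-1/m$ such that, for every fixed $f$ with $|f|\le B$,*
$$\mathbb E\big[\|\phi_{\bar v}-f\|_P^2;\mathcal E\big]\le C\Big(\mathcal A_P(f,\lambda)+\frac{B^2\mathsf{df}(\lambda)}N+\big|(\Sigma_P+\lambda)^{-1/2}\mathbb E[\phi(U)(Z-f(U))]\big|^2\Big).$$

*Proof.* Let $\mathcal E=\{\Sigma_N+\lambda\succeq\frac12(\Sigma_P+\lambda)\}$. The matrix Chernoff bound (Tropp, 2015) shows that it fails with probability at most $Cm^2e^{-cN\lambda}$.

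Put $\mathsf q(x)=\eta\sum_{r<R}(1-\eta x)^r$. For $0\le x\le1/\eta$,
$$\mathsf q(x)\le\frac2{x+\lambda},\qquad(1-\eta x)^R\le\frac\lambda{x+\lambda}.$$
Let $v$ attain $\mathcal A_P(f,\lambda)$. Then
$$\bar v-v=-(I-\eta\Sigma_N)^Rv+\mathsf q(\Sigma_N)\frac1N\sum_i\phi(U_i)\big[(f-\phi_v)(U_i)+Z_i-f(U_i)\big].$$
Multiply by $(\Sigma_N+\lambda)^{1/2}$. On $\mathcal E$, this bounds $\|\phi_{\bar v}-\phi_v\|_P^2$ by a constant times
$$\lambda|v|^2+\frac1N\sum_i(f-\phi_v)(U_i)^2+\Big|(\Sigma_P+\lambda)^{-1/2}\frac1N\sum_i\phi(U_i)(Z_i-f(U_i))\Big|^2 .$$
Take expectations and split the last term into its squared mean and its variance. □

**Lemma B.3 (Transfer to the training law).** *Under Assumptions 3.1–3.3, $\mathbb E_\upsilon\mathcal A_P(f_q^\star,\lambda)\lesssim\mathcal A(\bar f_q,\lambda)+\lambda$.*

*Proof.* Each time $t_i$ has probability at most $C(T-t_0)/M$ and is uniform on its own interval of length $(T-t_0)/M$. Averaged over $\upsilon$, the time therefore has a bounded density. So does $U$, by Assumption 3.3 and Gaussian smoothing. On $\{|U|\le\rho\}$, the resulting law on $\mathbb S$ has density at most $C\rho^p$.

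The complementary event has probability at most $\lambda$, by (I3) and the choice of $\rho$. On it, $|f_q^\star-\phi_v|^2\le C(B^2+|v|^2)$. Use the vector $v$ attaining $\mathcal A(\bar f_q,\lambda)$, which does not depend on $\upsilon$. □

### B.3 Proof of Theorem 1

Take a power of two $J\asymp\varepsilon^{-1/\bar k}$. Choose $m=\widetilde\Theta(\varepsilon^{-w})$ large enough for Proposition 5.1, and put $R=\lceil\mathsf h(J,m)/\eta\rceil$. Then $h=\widetilde\Theta(\varepsilon^{-\tau_{\bar k}(w)})$ and $\lambda\le C\varepsilon^2$.

By (I2), Proposition 5.1, Lemma B.3 and Markov's inequality, $\mathcal A_P(f_q^\star,\lambda)\lesssim\varepsilon^2$ with probability $1-o(1)$. Since $m\ge J^{(p+2)/3}$, Proposition 5.2 and (1) give $\mathsf{df}(\lambda)/N\lesssim\varepsilon^2$.

For $f=f^\star_q$, the last term in Lemma B.2 is zero. Lemmas B.1 and B.2 and Markov's inequality thus give $\|\widehat f_q-f_q^\star\|_P\lesssim\varepsilon$ for every $q$, with probability $1-o(1)$. Apply (I1). □

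### B.4 Proof of Theorem 2

**Choice of scale.** We claim that $\mathbb E\,\mathsf{df}(\lambda)\le\varepsilon^{-d+o(1)}$ for some
$$d<\frac pk\min\Big\{1,\frac w2,\frac\tau2\Big\}.\tag{3}$$
By Proposition 5.2 we may take $d\le\min\{2w,\tau p/(p+1)\}$. Since $2k<p+1$, this is below $p\tau/(2k)$. There are three cases for the other two comparisons.

- If $w\le2$, then $4k<p$, so $2w<pw/(2k)\le p/k$.
- If $2<w<p/(2k)$, then $2w<p/k$.
- Otherwise $w>2$, $w\ge p/(2k)$ and $\tau<\tau_k(w)$. Put $J_0=\varepsilon^{-\beta_0/k}$. For $\beta_0<1$ close to one, $h\le\mathsf h(J_0,m)$ and $m\ge J_0^{\max\{2,p/2\}}\ge J_0^{(p+2)/3}$. So we may also take $d\le\beta_0p/k$.

This proves (3). Choose $\beta$ with $dk/p<\beta<\min\{1,w/2,\tau/2\}$, and put $J=\lceil\varepsilon^{-\beta/k}\rceil$. For some $c>0$,
$$\mathbb E\,\mathsf{df}(\lambda)\le J^{p-c},\qquad \frac1m+\frac1h+\frac{\mathbb E\,\mathsf{df}(\lambda)}N+\varepsilon^2\le J^{-2k-c}.\tag{4}$$

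**The two laws.** Fix a nonzero smooth function $0\le\varphi\le1$ supported in $(0,1)$. For signs $s_0,\dots,s_{J-1}$, put
$$\omega(y)=\sum_is_i\varphi(Jy_1-i),\qquad\mu_y(\{\pm\mathbf e_1\})=\tfrac12\big(1\pm J^{-k}\omega(y)\big),\qquad Y\sim N(0,I).$$
The relative derivatives through order $k$ are bounded independently of $J$. Call this law 1. Law 0 is obtained by setting $\omega=0$. The two input laws satisfy $\frac12P_0\le P_1\le\frac32P_0$.

The denoiser of law 0 is $f_0\mathbf e_1$, where $f_0=\tanh(\alpha_tx_1/\sigma_t^2)$. With $Z=X_{0,1}$, the likelihood ratio of the two laws is $1+J^{-k}\omega Z$. Hence
$$\mathbb E_1[\phi\,(Z-f_0)]=J^{-k}\,\mathbb E_0[\phi\,\omega(1-f_0^2)].\tag{5}$$
Define
$$\mathcal Q=\big|(\Sigma_{P_0}+\lambda)^{-1/2}\mathbb E_0[\phi\,\omega(1-f_0^2)]\big|^2=\sup_{v\ne0}\frac{\big(\mathbb E_0[\phi_v\,\omega(1-f_0^2)]\big)^2}{\|\phi_v\|_{P_0}^2+\lambda|v|^2}\le1.\tag{6}$$
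Proposition E.1 shows that $\mathbb E\mathcal Q\to0$ when the signs are independent and uniform. Fix signs for which the expectation over the initialization and the offset tends to zero.

**The sampler follows law 0.** Law 0 satisfies Assumption 3.2 at every order. Apply (I2) and Proposition 5.1 at smoothness $(p+1)/2$, using the largest power of two $J_1$ with $J_1^{p+1}\le\min\{m/\Lambda,h\}$. With Lemma B.3, this gives
$$\mathbb E\,\mathcal A_{P_1}(f_0,\lambda)\lesssim1/m+1/h.$$

Train on law 1 and apply Lemma B.2 with $f=f_0$. By (5), its last term is at most $2J^{-2k}\mathcal Q$. By (4) and Lemma B.1,
$$J^k\|\widehat f_1-f_0\|_{P_0}\to0\quad\text{in probability}.$$
The other coordinates have zero labels, so their centered networks remain zero.

Now apply (I1) to law 0 and this $\widehat f$. With probability $1-o(1)$, the generated law is within averaged total variation $o(J^{-k})$ of the time-$t_0$ marginal of law 0. The averaged distance between the time-$t_0$ marginals of the two laws is
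$$\tfrac12J^{-k}\,\mathbb E|\omega(Y)|\;\mathrm{TV}\big(N(\alpha_{t_0}\mathbf e_1,\sigma_{t_0}^2I),N(-\alpha_{t_0}\mathbf e_1,\sigma_{t_0}^2I)\big)\ge cJ^{-k}.$$
The triangle inequality proves the theorem. □

*Proof of Corollary 1.* Combine the two theorems. For part 3, note that
$$\frac{p(p+2)}{2p+1}-\frac p2=\frac{3p}{2(2p+1)}<\frac34 .\qquad\square$$

## C GEOMETRY AT INITIALIZATION AND CAPACITY

Let $D_\ell(u)$ be the diagonal matrix of gates $1\{G_{\ell,i}(u)>0\}$. Starting from $A_0=I$ and $b_L=1$, define
$$A_\ell=\sqrt{2/m}\,D_\ell W_\ell A_{\ell-1},\qquad b_\ell=\sqrt{2/m}\,D_\ell W_{\ell+1}^\top b_{\ell+1}.$$
Then $a_\ell(u)=A_\ell(u)u$, and block $\ell$ of $\phi$ is $b_\ell\otimes a_{\ell-1}$.

Put $\hat a_\ell=a_\ell/|a_\ell|$ and $\hat\varrho_\ell(u,z)=\hat a_\ell(u)\cdot\hat a_\ell(z)$. For standard Gaussians $\gamma,\gamma'$ with correlation $\varrho$, let $\kappa(\varrho)=2\mathbb E\gamma_+\gamma'_+$. This function is convex and 1-Lipschitz, with $\kappa(-1)=0$ and $\kappa(1)=1$. Its $\ell$-fold iterate $\varrho_\ell$ therefore satisfies
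$$2^{-\ell-1}|u-z|^2\le1-\varrho_\ell(u\cdot z)\le\tfrac12|u-z|^2.\tag{7}$$

**Lemma C.1 (Local structure).** *W.o.p., the following hold for all layers, all $r\in[1/m,2]$ and all $u,z\in\mathbb S$ with $|u-z|\le r$.*

*(a) $\|W_\ell\|_{\rm op}\le C\sqrt m$, $\|A_\ell\|_{\rm op}+|b_\ell|\le C$, and $|a_\ell|=1+\widetilde O(m^{-1/2})$.*

*(b) $|\hat\varrho_\ell(u,z)-\varrho_\ell(u\cdot z)|\lesssim r^2m^{-1/2}$.*

*(c) At most $\widetilde O(mr)$ gates vary on the ball of radius $r$ about $z$.*

*(d) We have*
$$|a_\ell(u)-A_\ell(z)u|+\|G_\ell(u)-W_\ell A_{\ell-1}(z)u\|_\infty\lesssim r^{3/2},\qquad|b_\ell(u)-b_\ell(z)|\lesssim r^{1/2}.$$

*Proof.* The Gaussian operator-norm bound gives the first two claims in (a). It also makes each $a_\ell$ Lipschitz with constant $C$.

Condition on the earlier layers. Pass two unit vectors with correlation $1-\zeta$ through a fresh layer, obtaining $a$ and $a'$. Bernstein's inequality gives, w.o.p.,
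$$|a|^2=1+\widetilde O(m^{-1/2}),\qquad|a|^2-|a'|^2=\widetilde O\big(\sqrt{\zeta/m}\big),$$
$$|a-a'|^2=2-2\kappa(1-\zeta)+\widetilde O(\zeta m^{-1/2}).$$
Since $2(|a||a'|-a\cdot a')=|a-a'|^2-(|a|-|a'|)^2$, the new correlation is $\kappa(1-\zeta)+\widetilde O(\zeta m^{-1/2})$. Homogeneity, induction over layers and a union bound over an $m^{-3}$-net prove (a) and (b).

The inputs with a given gate pattern form a convex cone, on which the next layer's preactivations are linear. Counting the faces of hyperplane arrangements layer by layer gives $m^{O(1)}$ patterns. There are thus $m^{O(1)}$ subspaces
$$\operatorname{ran}A_{\ell-1}(u)+\operatorname{ran}A_{\ell-1}(z),$$
each of dimension at most $2p+2$ and independent of $W_\ell$. W.o.p., every row $\mathbf w$ of $W_\ell$ satisfies
$$|\mathbf w\cdot\xi|\lesssim|\xi|\quad\text{for all }\xi\text{ in these subspaces}.\tag{8}$$

In particular, each preactivation is $\widetilde O(1)$-Lipschitz. A gate that varies on the ball must have $|G_{\ell,i}(z)|\lesssim r$. For fixed $z$ and $r$, the number of such indices is conditionally binomial with mean $\widetilde O(mr)$. Chernoff's bound, over a net and dyadic radii, proves (c).

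For (d), write
$$a_\ell(u)-A_\ell(z)u=\sqrt{2/m}\,\Big[D_\ell(z)W_\ell\big(a_{\ell-1}(u)-A_{\ell-1}(z)u\big)+\big(D_\ell(u)-D_\ell(z)\big)G_\ell(u)\Big].$$
The last vector has $\widetilde O(mr)$ nonzero entries, each of size $\widetilde O(r)$. Induction gives the bound for $a_\ell$, and (8) gives the bound for $G_\ell$.

Each coordinate of $W_{\ell+1}^\top b_{\ell+1}$ is the inner product of the Gaussian readout with one of $m^{O(1)}$ vectors of norm at most $C$, all independent of the readout. These coordinates are therefore $\widetilde O(1)$ w.o.p. By (c),
$$|b_\ell(u)-b_\ell(z)|\le C|b_{\ell+1}(u)-b_{\ell+1}(z)|+\widetilde O(\sqrt r).$$
Backward induction completes the proof. □

*Proof of Proposition 5.2.* The first claim counts parameters. For the others, suppose $\phi=\phi'+\phi''$, where all coordinates of $\phi'$ lie in a function space $\mathcal V$. Split the trace of the regularized kernel operator on $L^2(P)$ over $\mathcal V$ and its orthogonal complement. This gives
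$$\mathsf{df}(\lambda)\le\dim\mathcal V+\lambda^{-1}\sup|\phi''|^2.\tag{9}$$

For $J\le m$, approximate $\phi$ by a constant on each of $O(J^p)$ cells of diameter at most $1/J$. Lemma C.1 gives $|\phi''|^2\lesssim1/J$, so $\mathsf{df}(J^{-p-1})\lesssim J^p$. For $J>m$ the parameter count gives the same bound. This proves the second claim, and the third when $m\ge J^p$.

Now let $J^{(p+2)/3}\le m<J^p$, and put $j=(J^p/m)^{1/(p-1)}\le J^{2/3}$. Use $O(j^p)$ coarse cells of diameter at most $1/j$, refined into $O(J^p)$ fine cells of diameter at most $1/J$. Let $z$ and $z'$ be marked points of the coarse and fine cells containing $u$. Dropping layer indices, each block of $\phi$ splits as
$$\begin{aligned}b(u)\otimes a(u)={}&b(u)\otimes A(z)u+b(z')\otimes\big(A(z')-A(z)\big)u\\&+\big(b(u)-b(z')\big)\otimes\big(a(u)-A(z)u\big)+b(z')\otimes\big(a(u)-A(z')u\big).\end{aligned}$$
Take the first line as $\phi'$ and the second as $\phi''$. By Lemma C.1(d),
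$$|\phi''|^2\lesssim J^{-1}j^{-3}+J^{-3}\le2J^{-1}j^{-3}.$$

On a coarse cell, a coordinate of $b_\ell$ whose gate is constant is a fixed linear combination of the coordinates of $b_{\ell+1}$. Hence the coordinates of all the $b_\ell$ span a space of dimension at most one plus the number of varying gates, which is $\widetilde O(m/j)$. Multiplying by linear functions and summing over coarse cells gives dimension $\widetilde O(mj^{p-1})=\widetilde O(J^p)$. The other term of $\phi'$ is linear on each fine cell and adds $O(J^p)$ dimensions. Apply (9) with $\lambda^{-1}=J^{p+1}j^3=\mathsf h(J,m)$. □

## D APPROXIMATION BY THE FINITE TANGENT SPACE

Throughout this appendix, $4\le J\le\sqrt m$ and $\vartheta=2\pi/J$.

### D.1 Gates switch rarely along a circle

**Lemma D.1 (Zero count).** *Fix equally spaced points $u_1,\dots,u_J$ on a great circle, and fix a neuron of layer $H$. W.o.p., the number $\mathcal N$ of indices $i$ at which its gate differs between $u_{i-1}$ and $u_i$ is $\widetilde O(1)$.*

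*Proof.* Write $G=\mathbf w\cdot a_{H-1}$ for the preactivation. It suffices to treat an arc of length $(\log m)^{-C}$. Choose $C$ so that, on this arc, the error $\widetilde O(s^{3/2})$ in Lemma C.1(d) is at most $s/4$.

*Step 1: conditional variance.* Fix $i<i'$ in the arc and put $r=(i'-i)\vartheta$. Let $z=u_{i'}$, let $\dot z$ be the forward unit tangent, and let $A=A_{H-2}(z)$.

For a standard Gaussian row $\mathbf w'$ and $a\ne0$, symmetry gives $2\mathbb E[1\{\mathbf w'\cdot a>0\}(\mathbf w'\cdot\xi)^2]=|\xi|^2$. Bernstein's inequality, layer by layer, therefore shows that $Az$ and $A\dot z$ are orthonormal up to $o(1)$, w.o.p.

Consequently, a row $\mathbf w'$ of $W_{H-1}$ satisfies
$$\mathbf w'\cdot Az\in[r/8,r/4],\qquad\mathbf w'\cdot A\dot z\ge1$$
with probability at least $cr$. Since $mr\ge\sqrt m$, at least $cmr$ rows do so w.o.p. At an earlier point of the arc, at distance $s\ge r$ from $z$, such a row has preactivation at most $r/4-\sin s+s/4<0$.

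These neurons are thus inactive at every grid point of the arc up to $u_i$, while their preactivations at $u_{i'}$ are at least $r/8$. Let $\mathcal F_i$ be generated by the lower layers and the values of $G$ at the grid points of the arc up to $u_i$. The corresponding entries of $\mathbf w$ remain independent standard Gaussians given $\mathcal F_i$. So $G(u_{i'})$ is conditionally Gaussian with variance at least $cr^3$.

*Step 2: two switches force a small value.* Suppose switches occur at $i$ and at $i'\ge i+2$. Then $G$ has two zeros at distance between $r/2$ and $2r$, and the second is within $\vartheta$ of $u_{i'}$. Apply Lemma C.1(d) centered at the second zero. The slope of the linear approximation along the circle must be $\widetilde O(\sqrt r)$. Hence the event
$$E_{i,i'}=\{|G(u_{i'})|\le\Lambda_1\vartheta\sqrt r\}$$
occurs, for a fixed polylogarithmic $\Lambda_1$. For lower layers satisfying Step 1, we have $\mathbb P(E_{i,i'}\mid\mathcal F_i)\le C\Lambda_1/(i'-i)$.

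*Step 3: counting chains.* Call $i_0<\dots<i_q$ a chain if all the events $E_{i_{l-1},i_l}$ occur. Successive conditioning bounds the expected number of chains by $J(C\Lambda_1\log m)^q$.

If there are $2n$ switches, keeping every other one produces at least $\binom n{q+1}\ge(n/(q+1))^{q+1}$ chains. Take $q=\lceil\log^2m\rceil$ and $n=(q+1)\lceil eC\Lambda_1\log m\rceil$. By Markov's inequality, so many chains occur with probability at most $Je^{-q}$. □

Now rotate the grid uniformly at random, and define
$$\operatorname{osc}(f)^2=\mathbb E|f(u_2)-f(u_1)|^2,\qquad\|f\|_*^2=\operatorname{osc}(f)^2+J^{-2}\|f\|^2.$$
Let $f_n$ denote the harmonic components of $f$. Funk–Hecke and (2) give
$$\|f\|_*^2\asymp\sum_n\min\{1,(1+n)/J\}^2\|f_n\|^2.\tag{10}$$
The maximum of $f^2$ on the grid is at most its average plus its total variation. By Cauchy–Schwarz,
$$\mathbb E\max_if(u_i)^2\le\|f\|^2+2J\|f\|\operatorname{osc}(f).\tag{11}$$

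### D.2 Two Gaussian bump functions

For $\nu,j\ge1$, put
$$\mathsf s_\nu(\gamma)=\int_\nu^{2\nu}\sin(\xi\gamma)\,d\xi,\qquad\chi_j(\gamma)=\int_j^{2j}\xi\big(e^{-\xi^2/2}-\cos\xi\gamma\big)\,d\xi.$$
For standard Gaussians $\gamma,\gamma'$ with correlation $\varrho$, define
$$\mathsf B_\nu(\varrho)=\mathbb E[\mathsf s_\nu(\gamma)1\{\gamma'>0\}],\qquad\mathsf E_j(\varrho)=\mathbb E[\chi_j(\gamma)\gamma'_+].$$
We have $\mathsf B_\nu(0)=\mathsf E_j(0)=\mathsf E_j'(0)=0$. The identity $\partial_\varrho\mathbb E[f(\gamma)g(\gamma')]=\mathbb E[f'(\gamma)g'(\gamma')]$ of Price (1958), with distributional derivatives, gives
$$\mathsf B_\nu'(\varrho)=\frac1{\sqrt{2\pi}}\int_\nu^{2\nu}\xi e^{-\xi^2(1-\varrho^2)/2}d\xi,\qquad\mathsf E_j''(\varrho)=\frac1{\sqrt{2\pi}}\int_j^{2j}\xi^3e^{-\xi^2(1-\varrho^2)/2}d\xi.$$
Integration shows that, on $[0,1]$,
$$\mathsf B_\nu\ge0,\qquad\mathsf B_\nu+\nu^{-2}|\mathsf B_\nu'|\le Ce^{-\nu^2(1-\varrho)/2},\qquad\mathsf B_\nu\ge c\ \text{ if }1-\varrho\le\frac1{2\nu^2}.\tag{12}$$
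The function $\mathsf E_j$ is even and satisfies (12) with $j$ in place of $\nu$.

For $\varrho\ge0$, the Gaussian characteristic function gives
$$0\le\mathbb E[\mathsf s_\nu(\gamma)\mathsf s_\nu(\gamma')]=\iint_{[\nu,2\nu]^2} e^{-(\xi^2+\xi'^2)/2}\sinh(\varrho\xi\xi')\,d\xi\,d\xi'\le C\nu e^{-\nu^2(1-\varrho)}.\tag{13}$$
Finally, integration by parts gives
$$|\chi_j(\gamma)|\le\frac{Cj^2}{1+j|\gamma|}+C,\qquad\text{so}\qquad\mathbb E\chi_j(\gamma)^2\le Cj^3,\quad\mathbb E[\gamma^2\chi_j(\gamma)^2]\le Cj^2.\tag{14}$$

### D.3 Representing one frequency block

Write $a=a_{H-1}$. Let $\mathbf w$ be an independent standard Gaussian vector in $\mathbb R^m$.

**Lemma D.2 (One-neuron representation).** *Fix $1\le j\le\nu\le J$ with $j^{p+2}\le m$. W.o.p. over $W_1,\dots,W_{H-1}$, the following holds. For every spherical polynomial $g$ of degree at most $\nu$, there is a vector $\mathbf c(\mathbf w)\in\mathbb R^m$, linear in $g$, such that*
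$$\Psi_{\mathbf w}(u)=1\{\mathbf w\cdot a(u)>0\}\;\mathbf c(\mathbf w)\cdot a(u)$$
*satisfies*
$$\|\mathbb E_{\mathbf w}\Psi_{\mathbf w}-g\|^2\lesssim\frac{\nu^2}m\|g\|^2,\qquad\mathbb E_{\mathbf w}\|\Psi_{\mathbf w}\|_*^2\lesssim\frac{\nu^{p+1}}{Jj^{p-1}}\|g\|^2,\qquad\mathbb E_{\mathbf w}|\mathbf c|^2\lesssim\nu^{p+1}j^3\|g\|^2.$$

*Proof. Step 1: bumps in the penultimate layer.* Define $\mathbf d_z\in\mathbb R^m$ and a kernel $e$ by
$$(\mathbf d_z)_l=(2m)^{-1/2}\chi_j\Big(\frac{G_{H-1,l}(z)}{|a_{H-2}(z)|}\Big),\qquad e(u,z)=\mathbf d_z\cdot a(u).$$
Given the layers below $H-1$, the kernel is an average of $m$ independent terms, with mean
$$\bar e(u,z)=|a_{H-2}(u)|\,\mathsf E_j\big(\hat\varrho_{H-2}(u,z)\big).$$
Put $\tilde e=e-\bar e$. Each term is bounded by $C|\chi_j(\gamma)|(|\gamma|+|u-z||\gamma''|)$, where $\gamma,\gamma''$ are standard Gaussians. Its increment from $u$ to $u'$ is bounded by $C|\chi_j(\gamma)||u-u'|$ times the modulus of another standard Gaussian.

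Truncate these Gaussians at $\log m$, and apply Bernstein's inequality with (14). All quantities have Lipschitz constants polynomial in $m$, so a net makes the bounds uniform. W.o.p.,
$$|\mathbf d_z|^2\lesssim j^3,\qquad|\tilde e(u,z)|\lesssim\frac{j+j^{3/2}|u-z|}{\sqrt m},\qquad\operatorname{osc}(\tilde e(\cdot,z))\lesssim\frac{j^{3/2}}{J\sqrt m}.\tag{15}$$

The unit vector $\hat a_{H-2}$ is $C$-Lipschitz, so $|\nabla_u\hat\varrho_{H-2}|\le C(1-\hat\varrho_{H-2}^2)^{1/2}$ almost everywhere. By (7), (12) and Lemma C.1(b),
$$|\bar e|+j^{-1}|\nabla_u\bar e|\le C\exp\big(-cj^2\min\{|u-z|,|u+z|\}^2\big).$$
Since $j^3/m\le j^{1-p}$, we obtain, uniformly in $z$,
$$\|\bar e\|^2\le Cj^{-p},\qquad J^2\operatorname{osc}(\bar e)^2\le Cj^{2-p},\qquad\|\tilde e\|^2+J^2\operatorname{osc}(\tilde e)^2\lesssim j^{1-p}.\tag{16}$$

*Step 2: the mean.* Let $\bar\nu=K_0\nu$ for a large constant $K_0$, and put
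$$\mathsf Z(u\cdot z)=\mathsf B_{\bar\nu}\big(\varrho_{H-1}(u\cdot z)\big)\,\mathsf E_j\big(\varrho_{H-2}(u\cdot z)\big).$$
By (7) and (12), $0\le\mathsf Z\le Ce^{-c\bar\nu^2|u-z|^2}$, and $\mathsf Z\ge c$ when $|u-z|\le1/\bar\nu$. By (2), $\mathsf P_n(u\cdot z)\ge1-Cn^2|u-z|^2$. The multiplier of $\mathsf Z$ in any degree $n\le\nu$ is therefore at least
$$c\bar\nu^{-p}-C\nu^2\bar\nu^{-p-2}\ge c'\nu^{-p}.$$
Hence $g(u)=\int\mathsf Z(u\cdot z)\tilde g(z)\,dz$ for a polynomial $\tilde g$ with $\|\tilde g\|\le C\nu^p\|g\|$. Define
$$\mathbf c(\mathbf w)=\int\tilde g(z)\,\mathsf s_{\bar\nu}\big(\mathbf w\cdot\hat a_{H-1}(z)\big)\,\mathbf d_z\,dz.$$
Then
$$\mathbb E_{\mathbf w}\Psi_{\mathbf w}(u)=\int\mathsf B_{\bar\nu}\big(\hat\varrho_{H-1}(u,z)\big)\,e(u,z)\,\tilde g(z)\,dz.$$
Correlations in layer $H-1\ge1$ are nonnegative, so (12) applies. Together with (15), Lemma C.1(a,b) and $j\le\nu$, it shows that this kernel differs from $\mathsf Z$ by at most $\widetilde O(jm^{-1/2})e^{-c\nu^2|u-z|^2}$. By Schur's test, the difference has operator norm $\widetilde O(jm^{-1/2}\nu^{-p})$. This proves the first bound.

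*Step 3: second moments.* By (7), (13), Lemma C.1(b) and Schur's test, every $\zeta\in L^2(\mathbb S)$ satisfies
$$\mathbb E_{\mathbf w}\Big(\int\zeta(z)\,\mathsf s_{\bar\nu}(\mathbf w\cdot\hat a_{H-1}(z))\,dz\Big)^2\le C\nu^{1-p}\|\zeta\|^2.\tag{17}$$
Put $\Theta=\nu^{p+1}\|g\|^2$. Applying (17) coordinatewise gives $\mathbb E|\mathbf c|^2\lesssim\Theta j^3$, which is the third bound.

Split $\Phi=\mathbf c\cdot a$ as $\bar\Phi+\tilde\Phi$, according to $e=\bar e+\tilde e$. Apply (17) to values and increments, and integrate over the input. The bounds (16) then hold in expectation for $\bar\Phi$ and $\tilde\Phi$, with an extra factor $C\Theta$. Applying (11) to the two parts separately yields
$$\mathbb E\max_i\Phi(u_i)^2\lesssim\Theta j^{1-p},\qquad\mathbb E\|\Phi\|_*^2\lesssim\Theta j^{2-p}J^{-2}.\tag{18}$$

*Step 4: multiplication by the gate.* An increment of $\Psi_{\mathbf w}$ is at most the increment of $\Phi$, plus $\max_i|\Phi(u_i)|$ if the gate switches. Therefore
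$$\mathbb E\|\Psi_{\mathbf w}\|_*^2\le2\,\mathbb E\|\Phi\|_*^2+\frac2J\,\mathbb E\big[\mathcal N\max_i\Phi(u_i)^2\big].$$
Fix a large constant $C'$. By Lemma D.1, Fubini's theorem and Markov's inequality, w.o.p. over the lower layers we have $\mathcal N=\widetilde O(1)$ outside a set of rows and grids of probability $m^{-C'}$. That set is negligible, because always $|\Phi|\le m^{C}\|g\|$ and $\mathcal N\le J$. Now (18) and $j\le J$ give the second bound. □

### D.4 Proof of Proposition 5.1

Put $j=\max\{1,\Lambda J^p/m\}^{1/(p-1)}$. The hypothesis gives
$$J\le\sqrt m,\qquad j^{p+2}\le m,\qquad mj^{p-1}\ge\Lambda J^p.$$
Condition on lower layers that satisfy Lemma D.2 for every dyadic $\nu\le J$, with $j_\nu=\min\{j,\nu\}$ in place of $j$. Condition also on a readout with at least $m/4$ entries of modulus at least one. These events hold w.o.p. Their complement is negligible because $\mathcal A(f,\lambda)\le\|f\|^2$.

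From the corresponding neurons of layer $H$, form $Q=\log_2J$ disjoint groups of size $n\ge m/(5Q)$. Their rows are still independent standard Gaussians.

**One round.** Given a function $r$, write
$$r=\sum_\nu g_\nu+r^>.$$
Here $g_1$ contains degrees $0$ and $1$, $g_\nu$ contains the degrees in $(\nu/2,\nu]$ for dyadic $2\le\nu\le J$, and $r^>$ contains the degrees above $J$. Put
$$\mathsf m(r)=\sum_\nu(\nu/J)^{2k}\|g_\nu\|^2.$$

Sum the constructions of Lemma D.2 over $\nu$, obtaining $\mathbf c$ and $\Psi$. Let $\hat r$ be the average of $\Psi_{\mathbf w_i}$ over a fresh group. Then $\hat r=\phi_v$, where $v$ is supported on that group's rows of $W_H$ and its row $i$ is
$$\sqrt{m/2}\;\mathbf c(\mathbf w_i)/(nW_{L,i}).$$
Set $r'=r-r^>-\hat r$. Independence within the group, and Cauchy–Schwarz over the $O(\log J)$ blocks, give
$$\mathbb E\|r'\|_*^2\lesssim\sum_\nu\Big(\frac{\nu^2}m+\frac{\nu^{p+1}}{mJj_\nu^{p-1}}\Big)\|g_\nu\|^2,\qquad\mathbb E|v|^2\lesssim J^{p+1}j^3\,\mathsf m(r).\tag{19}$$
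The second bound uses $2k\le p+1$.

Since $m\ge\Lambda J^{2k}$ and $k\ge1$, the first term in parentheses is at most $\Lambda^{-1}(\nu/J)^{2k}$. If $j_\nu=\nu$, the second term is at most the first. If $j_\nu=j$, it is at most $\Lambda^{-1}(\nu/J)^{p+1}$. Thus
$$\mathbb E\|r'\|_*^2\lesssim\Lambda^{-1}\mathsf m(r),$$
with logarithmic factors that do not depend on $\Lambda$. By (10), $\mathsf m(r)\le C\|r\|_*^2$. So a sufficiently large exponent in $\Lambda$ gives $\mathbb E\|r'\|_*^2\le\frac14\|r\|_*^2$.

**Iteration.** Start from $r_0=f$ and set $r_{q+1}=r_q'$, using a new group in each round. Put $\mathsf a=J^{-2k}\|f\|_{H^k}^2$. Then $\mathsf m(f)+\|f^>\|^2\le C\mathsf a$, so
$$\mathbb E\|r_q\|_*^2\le C4^{-q}\mathsf a\qquad(q\ge1).$$
The total residual is
$$f-\sum_{q<Q}\hat r_q=\sum_{q<Q}r_q^>+r_Q.$$
By (10), $\|r_q^>\|\le C\|r_q\|_*$. Also $\|r_Q\|\le J\|r_Q\|_*$ and $4^Q=J^2$. The residual therefore has expected squared norm $O(\mathsf a)$.

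By (19), the parameter vector assembled over all rounds has expected squared norm $\widetilde O(J^{p+1}j^3\mathsf a)$. Since $J^{p+1}j^3\lesssim\mathsf h(J,m)$, the proposition follows. □

## E TRAINING MISSES THE HARD PERTURBATION

The perturbation has only $J$ free signs, so counting dimensions directly would give the threshold $J$. Rotation invariance raises it to $J^p$.

**Proposition E.1.** *In the setting of Section B.4, where $\mathbb E\,\mathsf{df}(\lambda)\le J^{p-c}$, let the signs be independent and uniform. Then the quantity in (6) satisfies $\mathbb E\mathcal Q\to0$.*

*Proof.* Condition on the offset. Since $\mathcal Q\le1$, the comparisons in Steps 1 and 2 need only hold on the event of Lemma C.1.

*Step 1: continuous time.* Let $\bar P$ be obtained from $P_0$ by replacing the discrete time law with the measure $\alpha_t^2\sigma_t^{-4}\mathcal W^{-1}dt$ on $[t_0,T]$. For fixed $(x,y)$, each gate pattern occupies an interval of times. So $\phi$ is bounded and has total variation $m^{O(1)}$ in $t$. The other factors in $\Sigma_{P_0}$ and in the vector in (6) are smooth in $t$, with integrable derivatives.

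The Riemann-sum errors are therefore at most $m^{O(1)}T/M=o(\lambda)$. If $\bar{\mathcal Q}$ denotes (6) with $\bar P$ in place of $P_0$, then $\mathcal Q\le C\bar{\mathcal Q}+o(1)$.

*Step 2: an invariant operator.* Fix $\delta>0$. Choose a smooth function $0\le\chi\le1$, independent of $\varepsilon$ and compactly supported in $\mathbb R^{p-1}\times(t_0,\infty)$, with $\|1-\chi^2\|_{\bar P}\le\delta$. Regard it as a function on $\mathbb S$, extended by zero.

Let $\bar p$ be the density of $\bar P$ on $\mathbb S$. On the support of $\chi$ we have $\bar p\asymp\rho^p$, so $\|\chi\phi_v\|\le C\|\phi_v\|_{\bar P}$. Put
$$\varpi=\chi\,\bar p\,(1-f_0^2),\qquad g=\omega\varpi.$$
Then
$$\Big|\int\phi_v\,\omega(1-f_0^2)\,d\bar P-\langle\chi\phi_v,g\rangle\Big|\le\delta\|\phi_v\|_{\bar P}.$$

Let $n_0=\lceil J^{c/(4p)}\rceil$. The derivatives of $\chi$ and $\varpi$ of each fixed order are $\widetilde O(1)$. By Jackson's theorem, such functions have polynomial approximations of degree at most $n_0$ with uniform error smaller than every power of $1/J$.

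Let $(\mathsf Y_l)$ be an orthonormal basis of those polynomials, and let $K$ be the operator on $L^2(\mathbb S)$ with kernel $\phi(u)\cdot\phi(z)$. Regarding $\mathsf Y_l$ as a multiplication operator, put
$$\widetilde K=\sum_l\mathsf Y_lK\mathsf Y_l,\qquad\Pi=\widetilde K(\widetilde K+\lambda)^{-1}.$$
For $\tilde f=\sum_l\mathsf Y_l\phi_{v_l}$, Cauchy–Schwarz in parameter space gives
$$\langle\tilde f,g\rangle^2\le\langle g,\Pi g\rangle\Big(\|\tilde f\|^2+\lambda\sum_l|v_l|^2\Big).$$
Take $v_l=\hat\chi_lv$, where $\sum_l\hat\chi_l\mathsf Y_l$ approximates $\chi$. Since $\sum_l\hat\chi_l^2\le2$, this shows that
$$\bar{\mathcal Q}\le C\delta^2+C\langle g,\Pi g\rangle+o(1).\tag{20}$$

*Step 3: few degrees are resolved.* Each $\mathsf Y_l^2$ is a probability density on $\mathbb S$. Therefore
$$\operatorname{tr}\Pi\le\sum_l\operatorname{tr}\big[\mathsf Y_lK\mathsf Y_l(\mathsf Y_lK\mathsf Y_l+\lambda)^{-1}\big]\le Cn_0^p\,\mathsf{df}(\lambda).$$
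The kernel $\sum_l\mathsf Y_l(u)\mathsf Y_l(z)$ is zonal, and the law of $W_1$ is rotation invariant. So $\mathbb E\Pi$ commutes with rotations and acts on $\mathcal H_n$ as a scalar $\pi_n\in[0,1]$.

Let $\mathcal D=\{n:\pi_n>1/n_0\}$. The trace bound gives
$$\sum_{n\in\mathcal D}(1+n)^{p-1}\le Cn_0^{p+1}J^{p-c}.$$
Hence $|\mathcal D|\le Cn_0^2J^{1-c/p}$, and every $n\in\mathcal D$ is polynomially bounded in $J$.

*Step 4: the perturbation is spread over degrees.* Write $g=\sum_is_ig_i$ with $g_i=\varphi(Jy_1-i)\varpi$. The map $\psi_\rho$ sends the hyperplane $\{y_1=s\}$ into an equator $E_s$ of $\mathbb S$. For a unit-norm $\mathsf Y\in\mathcal H_n$, the coarea formula gives
$$\langle g_i,\mathsf Y\rangle=\int\varphi(Js-i)\operatorname{avg}_{E_s}(\varpi_1\mathsf Y)\,ds.$$
Here $\varpi_1$ is a constant multiple of $\varpi/|\nabla y_1|$. It also has $\widetilde O(1)$ derivatives, because $|\nabla y_1|\asymp\rho$ on its support.

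For $n\in\mathcal D$, the norm $\|\mathsf Y\|_\infty$ is polynomially bounded. We may therefore replace $\varpi_1$ by its polynomial approximation of degree $n_0$, at negligible cost. The product with $\mathsf Y$ then has at most $2n_0+1$ harmonic components and $L^2$ norm $\widetilde O(1)$.

By Funk–Hecke and (2), the equatorial average of a harmonic of any degree $n'$ is at most $|\mathsf P_{n'}(0)|\sqrt{\dim\mathcal H_{n'}}\le C$ times its $L^2$ norm. Thus $|\langle g_i,\mathsf Y\rangle|\lesssim\sqrt{n_0}/J$. Equivalently, the projection of $g_i$ onto $\mathcal H_n$ has squared norm $\widetilde O(n_0J^{-2})$.

The signs are independent of the initialization, and $\|g\|^2\lesssim1$. Separating the degrees outside and inside $\mathcal D$ gives
$$\mathbb E\langle g,\Pi g\rangle\lesssim\frac1{n_0}+|\mathcal D|\cdot J\cdot\frac{n_0}{J^2}\lesssim\frac1{n_0}+n_0^3J^{-c/p}\lesssim J^{-c/(4p)}.$$
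By (20), $\limsup\mathbb E\mathcal Q\le C\delta^2$. Since $\delta$ was arbitrary, the proposition follows. □
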